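\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\noindent\rule[0.5ex]{\columnwidth}{1pt}}

\begin{document}
\title{A First Order Algorithm with $\tilde{\mathcal O}(1/\hat\rho)$ Gradient
Evaluations on Randomly Rotated Composite Quadratic Problems in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing the sum of a quadratic function, which can be nonconvex and
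is accessed through its gradient, and a known closed convex function with bounded
domain. The quadratic function is rotated uniformly at random, while its spectrum
and the convex function are arbitrary. When the dimension exceeds a polynomial in
$1/\hat\rho$, we show that $\tilde{\mathcal O}(1/\hat\rho)$ gradient evaluations
suffice to find an $\hat\rho$-approximate stationary point with high probability.
The best known worst-case order is $1/\hat\rho^2$. The algorithm adapts to the
unknown lower curvature, and its bound becomes
$\tilde{\mathcal O}(1/\sqrt{\hat\rho})$ in the convex situation. Only gradient
evaluations are counted; the remaining computation is not claimed to be efficient.

\vspace{10pt}

\noindent {\bf Keywords.} Composite optimization problem; Nonconvex quadratic
programming; Average-case complexity; FISTA.
\end{abstract}

\section{Introduction}

Variants of FISTA \cite{BT} find approximate stationary points of composite problems
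whether or not the smooth part is convex \cite{GL,KMM,LOZ,LM,LMS,Sim}. Let $M$ and
$\underline m$ be the upper and lower curvature of the smooth part, $R$ the radius of
the domain, and $\hat\rho$ the tolerance. Up to logarithms, the best bound that we
know in terms of these data is
\begin{equation}\label{old}
\sqrt{MR/\hat\rho}\,\big[1+(\underline mR/\hat\rho)^{3/2}\big].
\end{equation}
It is obtained by starting an accelerated proximal point method at a minimizer of
the convexified problem. For general smooth functions, the order $1/\hat\rho^2$
cannot be improved \cite{CDHS}.

\vspace{10pt}

\noindent Sim \cite{Sim} gives an algorithm with a better bound in the convex case
than in the nonconvex case. He reports, and leaves unexplained, that random quadratic
programs do not behave as these bounds suggest. This raises the question of what
nonconvexity costs on a typical constrained quadratic problem. Average-case rates are
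known for unconstrained convex quadratics \cite{PS}, and gradient methods have
deterministic high-dimensional limits on isotropic Gaussian functions \cite{BD}. Fast
rates are known for nonconvex quadratics on a ball \cite{CD}, and the values that
algorithms reach on spin glasses have been studied on the sphere and the cube
\cite{AMS,HS,Mon,Subag}. These works do not improve on (\ref{old}) for general
constraints.

\vspace{10pt}

\noindent In this note, the smooth part is a quadratic function composed with a
uniformly random rotation, and the dimension $n$ exceeds a polynomial in
$MR/\hat\rho$. Theorem \ref{thm:main} gives two results for every known convex part.
First, up to logarithms of $n$ and $MR/\hat\rho$,
\begin{equation}\label{new}
\sqrt{MR/\hat\rho}\,\big[1+(\underline mR/\hat\rho)^{1/2}\big]
\end{equation}
gradient evaluations suffice with high probability. Neither $\underline m$ nor the
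spectrum needs to be known. Second, the objective value of the output is within
$\mathcal O(\hat\rho R)$ of what any algorithm reaches with $T$ gradient evaluations,
where $T$ can be a small power of $n$. Both follow from a compression principle: a
long run of any first order algorithm can be replaced by a short run with almost the
same objective value. These are results on gradient complexity, and we give no
efficient implementation.

\vspace{10pt}

\noindent Several ideas are borrowed. Building a point from orthogonal martingale
increments comes from \cite{AMS,Mon,Subag}. Revealing a random rotation adaptively,
and using mean-zero spectral filters to produce fresh Gaussian vectors, come from
\cite{MP,RSF}. We also use an energy increment argument, in the spirit of the pinning
lemma \cite{RT}, and Talagrand's transportation inequality \cite{Tal}.

\section{A Randomly Rotated Composite Optimization Problem}

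The problem that we study is
\begin{equation}\label{P}
\min_{u\in\R^n}\ \phi(u):=f(u)+h(u),\qquad f(u)=\tfrac12\ip{u}{Qu}+\ip bu,
\end{equation}
where $Q=OQ_0O^\top$, $b=Ob_0$, and $O$ is uniformly distributed on the orthogonal
group. The symmetric matrix $Q_0$ and the vector $b_0$ are arbitrary subject to
$\|Q_0\|\le M$ and $\|b_0\|\le MR$. The function $h$ is proper, lower semi-continuous
and convex. It does not depend on $O$, and $\|u\|\le R$ on $\dom h$. The lower
curvature is $\underline m:=\max\{0,-\lambda_{\min}(Q_0)\}$. As in \cite{Sim}, an
\emph{$\hat\rho$-approximate solution} is a pair $(\hat u,\hat v)$ with
\[
\hat v\in\nabla f(\hat u)+\partial h(\hat u),\qquad \|\hat v\|\le\hat\rho .
\]
An algorithm knows $h$, $M$ and $R$. It may randomize, and it may evaluate $\nabla f$
anywhere in $\R^n$. Let $V_{T,p}$ be the infimum of the numbers $V$ for which some
algorithm with $T$ gradient evaluations, even one designed for $(Q_0,b_0)$, outputs a
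point with $\phi\le V$ with probability at least $p$.

\vspace{10pt}

\noindent By conditioning, the model covers every random pair $(Q,b)$ with an
orthogonally invariant law, on the event that the norm bounds hold. An example is a
least squares term minus a convex quadratic, both with independent standard Gaussian
design matrices, over a simplex. This is a Gaussian version of the test problem in
\cite{LMS}.

\vspace{10pt}

\noindent Without the rotation, a quadratic $f$ does not help the usual methods. Take
$f(u)=-\alpha u_1-\sum_iu_iu_{i+1}$ on $[0,\alpha]^n$, with $\alpha=n^{-1/2}$. If
$u_n=0$, the first coordinate with $u_i\le\alpha/2$ has residual at least $\alpha/2$.
A method that starts at $0$ and activates one coordinate per gradient evaluation
therefore needs order $1/\hat\rho^2$ evaluations when $\hat\rho=\alpha/3$. Note also
that if $Q_0=-MI$, the rotation has no effect and $\phi$ is an arbitrary weakly convex
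function. This is why we do not count the work spent on $h$.

\vspace{10pt}

\noindent Replacing $\phi$ by $\phi(R\,\cdot)/(MR^2)$, we assume until Theorem
\ref{thm:main} that $M=R=1$. We write $\eps:=\hat\rho\le1/4$ and
$\cL:=\log(1/\eps)$. The letter $C$ denotes absolute constants, which may change
between occurrences. A \emph{Gaussian vector} has law $N(0,I/n)$, and a Brownian
motion has covariance $tI/n$ at time $t$.

\section{A First Order Algorithm on Problem (\ref{P})}

The algorithm first shifts $Q$ to make it positive semidefinite. An \emph{instance} is
a tuple $(\lambda_0,A_0,b_0,w_0)$ with
\[
|\lambda_0|\le2,\quad 0\preceq A_0\preceq3I,\quad \|b_0\|\le1,\quad \|w_0\|=1,\quad
\ip{w_0}{A_0w_0}\le2\eps .
\]
It defines $A=OA_0O^\top$, $b=Ob_0$, $w=Ow_0$ and $Q=A+\lambda_0I$. We put
$\bar m:=\max\{\eps,-\lambda_0\}$. A \emph{procedure} is an algorithm that is given $b$
and $w$ and computes products with $A$. Each product costs one gradient evaluation.
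Let $\nu$ be the empirical distribution of the eigenvalues of $A_0$, and let
\begin{equation}\label{tau}
\tau(t):=\min\{\tfrac12\ip y{A_0y}+\ip{b_0}y\ ;\ \|y\|^2\le t\},\qquad 0\le t\le 2 .
\end{equation}
Let $P_i$ be the Chebyshev polynomials of $[0,3]$, and let
$d=\lceil C\cL/\sqrt\eps\,\rceil$ be the degree bound in the proof of Proposition
\ref{prop:compress}. A \emph{summary} is a tuple
$\theta=(\lambda_0,\hat\tau,\hat\nu_0,\dots,\hat\nu_{2d+1})$. An instance is
\emph{consistent} with $\theta$ if it has the same $\lambda_0$ and
\[
|\tau-\hat\tau|\le2\eps\ \text{ on }[0,2],\qquad
\Big|\int P_i\,d\nu-\hat\nu_i\Big|\le n^{-1/4}\quad(0\le i\le2d+1).
\]
Given $T$ and $p$, let $V_\theta$ be the infimum of the numbers $V$ for which some
procedure with $T$ products reaches $\phi\le V$ with probability at least $p$ on some
instance consistent with $\theta$. It is finite if a consistent instance exists.

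\vspace{10pt}

\algrule

\centerline{\bf ROT-FISTA}

\algrule

\noindent {\bf Initialization}: Let $\eps$, $p$ and $T$ be given, and compute
$b=\nabla f(0)$.

\begin{itemize}
\item[1.] Run $\lceil C\eps^{-1/2}\log n\rceil$ Lanczos steps from a Gaussian vector,
and let $w$ be the lowest unit Ritz vector. Let $\lambda_0$ be the largest multiple of
$\eps$ not exceeding $\ip w{Qw}-\eps$, and set $A=Q-\lambda_0I$.

\item[2.] For a Gaussian vector $\zeta$, let $\hat\nu_i$ be a rational number within
$1/n$ of $\ip\zeta{P_i(A)\zeta}$. Solve (\ref{tau}) for $(A,b)$ over the span of $A^ib$,
$i\le C/\sqrt\eps$. Let $\hat\tau$ be a piecewise linear function with rational data
within $\eps$ of the resulting value. This gives a summary $\theta$.

\item[3.] Run the procedure that Proposition \ref{prop:compress} provides for $\theta$
and $V=V_\theta+\eps$, and call its output $u_0$. Stop if no instance is consistent
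with $\theta$.

\item[4.] For $k=1,\dots,\lceil C\bar m/\eps\rceil$, minimize
$\phi_k:=\phi+\bar m\|\cdot-u_{k-1}\|^2$ to within $\eps^2/128$ by restarted FISTA. From
the result $y_k$, take a proximal gradient step on $\phi_k$ with stepsize $1/4$ to
obtain $u_k$. Set
\[
v_k=(4I-Q-2\bar mI)(y_k-u_k)-2\bar m(u_k-u_{k-1}).
\]
\end{itemize}

\noindent {\bf Termination}: As soon as $\|v_k\|\le\eps$, output
$(\hat u,\hat v)=(u_k,v_k)$.

\algrule

\vspace{5pt}

\noindent Step 4 is a standard proximal point method, and
$v_k\in\nabla f(u_k)+\partial h(u_k)$. Its length is proportional to the decrease in
$\phi$ that it produces. Step 3 ensures that no procedure with $T$ products can obtain
a further decrease of more than $C\eps$, although $u_0$ may be far from globally
optimal.

\section{Gradient Complexity Results for ROT-FISTA}

Put $\Theta:=T/(\eps p)$, and assume that $n\ge\Theta^{C_0}$ for a large absolute
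constant $C_0$. A quantity is \emph{negligible} if its size is at most
$\Theta^Cn^{-1/C}$, with $C$ independent of $C_0$. We write $\approx$ for equality up to
a negligible number or vector, and ``w.h.p.'' when the probability of failure is
negligible. If $G,G'$ are independent Gaussian vectors and $\|E\|,\|y\|\le\Theta^C$,
then Chebyshev's inequality gives, w.h.p.,
\begin{equation}\label{conc}
\ip G{EG}\approx\tfrac1n\mathrm{tr}\,E,\qquad \ip G{EG'}\approx0,\qquad \ip Gy\approx0 .
\end{equation}
The first three lemmas are proved in the appendix.

\begin{lemma}\label{lem:haar}
Suppose that orthonormal vectors $e_1,e_2,\dots$ and the vectors $g_i=O^\top e_i$ are
recorded one pair at a time, in at most $\Theta^C$ steps, using auxiliary randomness
independent of $O$. The past decides whether step $i$ is an \emph{$e$-step}, in which
$e_i$ is a function of the past, or a \emph{$g$-step}, in which $g_i$ is. Then the other
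vector of the pair is the normalized projection, onto the orthogonal complement of its
predecessors, of a Gaussian vector independent of the past. This Gaussian vector can be
built from that vector, its predecessors and fresh randomness, and w.h.p.\ the two
differ negligibly.
\end{lemma}

\noindent We write $\mu$ for the variable of $\nu$. Norms and inner products of
functions are those of $L^2(\nu)$. For $\sigma\in[0,1]$ and $z\ge\eps$, define
\[
\psi(\sigma):=\min\Big\{\int(\mu+\eps)\varphi^2d\nu\ ;\ \|\varphi\|\le1,\
\int\varphi\,d\nu=\sqrt\sigma\Big\},\qquad
\varphi_z:=\frac{(\mu+z)^{-1}}{\int(\mu+z)^{-1}d\nu},
\]
and let $\varphi_\infty:=1$. For $c,s\ge0$ with $c+s>0$, let
\[
\Psi(c,s):=\frac{c+s}2\Big(\lambda_0+\psi\Big(\frac s{c+s}\Big)\Big).
\]
This will be the cost in $f$ of a move whose random part has squared length $c$ and
whose chosen part has squared length $s$.

\begin{lemma}\label{lem:psi}
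The following statements hold.
\begin{itemize}
\item[(a)] $\psi$ is convex and non-decreasing, $\psi(0)=0$, $\psi(\sigma)\ge\eps\sigma$,
and $|\psi(\sigma)-\psi(\sigma')|\le C|\sigma-\sigma'|^{1/2}$.
\item[(b)] The minimum is attained at $\sqrt\sigma\varphi_z$ for some $z\in[\eps,\infty]$.
\item[(c)] In some orthonormal basis of the mean-zero functions, all coordinates of
$\varphi_z-1$ are non-negative and non-increasing in $z$. Also, $\|\varphi_z-1\|\le3/z$.
\end{itemize}
\end{lemma}

\noindent The next lemma spreads one move over $\ell:=\lceil2\cL/\sqrt\eps\,\rceil$ steps,
with its random part running ahead of its chosen part. Let
$\chi_j:=\sqrt{2/(\ell+1)}\,\sin(\pi j/(\ell+1))$ for $1\le j\le\ell$, and $\chi_j:=0$
otherwise, so that $\|\chi\|=1$. Let $\mathcal H:=L^2(\nu)\otimes\R^{2\ell}$, with
coordinates indexed by $-\ell<j\le\ell$.

\begin{lemma}\label{lem:window}
Given $(c,s)$, there are at most $4\ell$ vectors $\omega\otimes\eta\in\mathcal H$, called
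\emph{pieces}, with $\int\omega\,d\nu=0$ and $\|\eta\|^2\le s$, for which the following
hold.
\begin{itemize}
\item[(a)] The sum $X$ of $1\otimes\sqrt s\,\chi$ and all the pieces satisfies
\[
\frac{\lambda_0}2(c+s)+\frac12\sum_j\int\mu X_j^2\,d\nu\le\Psi(c,s)+C\eps(c+s).
\]
\item[(b)] Call a piece \emph{ready at step $j$} if $\eta$ is supported on indices less than
$j$. The sum of all the pieces has squared norm at most $c$. For $1\le j\le\ell$, the sum of
those not ready at step $j$ has squared norm at most $c\sum_{j'>j}\chi_{j'}^2$. All are
ready at step $\ell$.
\item[(c)] Each $\omega$ is a function on $[0,3]$ bounded by $C/\eps$. For fixed $C_1$, the
functions $\omega$ can be approximated on $[0,3]$ within $\eps^{C_1}$ by polynomials of
$\nu$-mean zero whose degrees are $\mathcal O(\cL/\sqrt\eps)$ and sum, over all pieces, to
$\mathcal O(\cL^3/\sqrt\eps)$.
\end{itemize}
\end{lemma}

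\noindent We now describe what is kept from a long run. Let $\delta:=n^{-1/10}$. A
\emph{scenario} consists of a Brownian motion $B$ observed on a grid
$\{0,\delta,\dots,\bar t\}$ with $\bar t\le2$, an event $\cE$ for $B$ with
$\PP(\cE)\ge e^{-\sqrt n}$, vectors $x_t$ that are functions of $(B_{t'})_{t'\le t}$, a
number $\bar h$, and a non-decreasing function $S$ from the grid to $[0,2]$. With
$D_t:=x_t-B_t$, we require that on $\cE$, for all grid times $t$ and $t'$,
\begin{equation}\label{scen}
h(x_t)\le\bar h,\qquad \ip{D_t}{D_{t'}}\approx S(\min\{t,t'\}),\qquad
\ip{D_t}{B_{t'}}\approx0 .
\end{equation}
A scenario does not involve $O$. A run will give one even though the dependence of its
output on the gradients may be discontinuous.

\begin{lemma}\label{lem:extract}
Suppose that a procedure with $T$ products reaches $\phi\le V$ with probability at least
$p$ on an instance. Then there are a scenario, grid times $t_0\le\dots\le t_{T+1}=\bar t$
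and numbers $s^\circ_1,\dots,s^\circ_{T+1}>0$ such that
$S(t_{j-1})\ge s_1^\circ+\dots+s_j^\circ$ for every $j$, $S(\bar t)=\sum_js_j^\circ$, and
\begin{equation}\label{cost}
\bar h+\frac{\lambda_0}2t_0+\tau(t_0)+\sum_j\Psi(t_j-t_{j-1},s_j^\circ)\le V+C\eps .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Recording the run.} Round the eigenvalues of $A_0$ down to multiples of $\eps$ to
obtain $\bar A$. It has at most $4/\eps$ spectral projections $\Pi_l$. Let $\nu_l$ be the rank
of $\Pi_l$ divided by $n$. We regard the output $x$ as query number $T+1$, and record pairs
as in Lemma \ref{lem:haar}.

First make $g$-steps until the $g_i$ span the smallest $\bar A$-invariant subspace $\cT_0$
containing $b_0$ and $w_0$. At the $j$th query $u$, make one $e$-step $(e^{(j)},g^{(j)})$
after which $u$ lies in the span of the $e_i$. Then make $g$-steps until the $g_i$ span the
smallest $\bar A$-invariant subspace $\cT_j$ containing $\cT_{j-1}$, $g^{(j)}$ and
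$A_0O^\top u$. The record determines every answer that the procedure receives, and it has
at most $CT/\eps$ steps.

Let $Z_i$ be the Gaussian vectors of the $g$-steps. By Lemma \ref{lem:haar} and
(\ref{conc}), the following hold together with probability at least $p/2$: $\phi(x)\le V$,
$e_i\approx Z_i$ at every $g$-step, and $\|\Pi_lg^{(j)}\|\approx\sqrt{\nu_l}$ for all $j,l$. We
work on this event.

Write $O^\top x=\sum_jy_j$, with $y_0\in\cT_0$ and $y_j\in\cT_j\cap\cT_{j-1}^\perp$. These
subspaces are $\bar A$-invariant. For $j\ge1$ with $y_j\ne0$, let $\varphi$ equal
$\|\Pi_ly_j\|/(\|y_j\|\sqrt{\nu_l})$ on the $l$th group of eigenvalues. Then $\|\varphi\|=1$
and
\[
\int\varphi\,d\nu\approx\sum_l\frac{\|\Pi_lg^{(j)}\|\,\|\Pi_ly_j\|}{\|y_j\|}
\ge\frac{|\ip x{e^{(j)}}|}{\|y_j\|},\qquad
\int(\mu+\eps)\varphi^2d\nu\le\frac{\ip{y_j}{\bar Ay_j}}{\|y_j\|^2}+2\eps .
\]
Since $\|A_0-\bar A\|\le\eps$, Lemma \ref{lem:psi}(a) gives
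\begin{equation}\label{lowf}
f(x)\ge\frac{\lambda_0}2\|y_0\|^2+\tau(\|y_0\|^2)
+\sum_{j\ge1}\Psi\big(\|y_j\|^2-\ip x{e^{(j)}}^2,\ip x{e^{(j)}}^2\big)-C\eps ,
\end{equation}
where $\Psi(0,0):=0$.

\emph{Fixing the coefficients.} By Fubini's theorem, we can fix all the randomness other
than the $Z_i$ so that the event keeps probability at least $p/2$. Round each $\ip x{e_i}$ to
a nearest nonzero multiple $\xi_i$ of $\sqrt\delta$. There are at most $n^{CT/\eps}$
possibilities for the sequence of step types and the $\xi_i$. Restrict the event to the most
likely one.

Let $s_j^\circ$ be the value of $\xi_i^2$ at the $j$th $e$-step. Let $t_j$ be the sum of
$\xi_i^2$ over the $g$-steps up to the completion of $\cT_j$. Build $B$ by giving it the
increments $\xi_iZ_i$ on successive intervals of lengths $\xi_i^2$, one for each $g$-step,
and filling in independent Brownian bridges. The $Z_i$ are functions of the grid values of
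$B$, and hence so is $x$. Both $\tau$ and $\Psi$ are H\"older continuous with absolute
constants. Thus (\ref{lowf}) shows that $h(x)\le\bar h$ on our event, for a number $\bar h$
satisfying (\ref{cost}).

The bridges are independent of $x$. Moreover, $\ip{B_t}{B_{t'}}$ differs from its mean by more
than $\delta$ with probability at most $2e^{-n\delta^2/C}$. We therefore obtain a subevent
$\cE_0$, of probability at least $\exp(-n^{2/5})$, on which
\begin{equation}\label{E0}
x\approx\sum_i\xi_ie_i,\qquad\ip x{B_t}\approx t,\qquad\ip{B_t}{B_{t'}}\approx\min\{t,t'\}.
\end{equation}

\emph{Regularization.} For $\cE'\subseteq\cE_0$ of positive probability, let $x_t^{\cE'}$ be
the conditional mean of $x$ given $(B_{t'})_{t'\le t}$ under $\PP(\cdot\,|\,\cE')$. Choose a
version with values in the closed convex set $\{h\le\bar h\}$. Let
\[
U(\cE'):=\sum_t\E\big[\|x-x_t^{\cE'}\|^2\,\big|\,\cE'\big]\le3/\delta,\qquad
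\beta:=\delta^3/\log^2n .
\]
Choose $\cE_1\subseteq\cE_0$ to minimize $U(\cE')+\beta\log(1/\PP(\cE'))$ to within $\delta$,
and set $x_t:=x_t^{\cE_1}$. Then $\log(\PP(\cE_0)/\PP(\cE_1))\le C\delta^{-4}\log^2n$.

Partition $\cE_1$ into $N\le\exp(C\delta^{-2}\log n)$ cells, on each of which all inner
products among $x$, the $x_t$ and the $B_t$ vary by at most $\delta$. Given $\cE_1$, the cells
of probability less than $\delta^3/N$ have total probability at most $\delta^3$. Hence some
other cell $\cE$ satisfies
\[
\sum_t\E[\|x-x_t\|^2\,|\,\cE]\le U(\cE_1)/(1-\delta^3)\le U(\cE_1)+\delta .
\]
This cell has $\PP(\cE)\ge e^{-\sqrt n/2}$. As $\beta\log(N/\delta^3)\le\delta$, the choice of
$\cE_1$ gives $U(\cE)\ge U(\cE_1)-2\delta$. By Pythagoras' theorem,
\begin{equation}\label{reg}
\sum_t\E[\|x_t-x_t^{\cE}\|^2\,|\,\cE]\le3\delta .
\end{equation}
For $t'\le t$, the quantities $\ip{x-x_t}{x_{t'}}$ and $\ip{x-x_t}{B_{t'}}$ thus have
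negligible means on $\cE$. They are almost constant on $\cE$, so they are negligible there.
For $t'>t$, we have $\PP(|\ip{x_t}{B_{t'}-B_t}|>\delta)\le2e^{-n\delta^2/C}<\PP(\cE)$. So
$\ip{x_t}{B_{t'}-B_t}$ is negligible at some point of $\cE$, and hence on all of $\cE$.
Together with (\ref{E0}), this proves (\ref{scen}) with $S(t)$ equal to $\|D_t\|^2$ at any
fixed point of $\cE$. It also gives
\[
\|x-x_t\|^2\approx\|x\|^2-t-S(t),\qquad S(t')-S(t)\approx\|D_{t'}-D_t\|^2\quad(t\le t').
\]

The sum of $\xi_ie_i$ over all steps up to and including the $j$th $e$-step is a function of
$(B_t)_{t\le t_{j-1}}$. Its squared distance to $x$ is
$\approx\|x\|^2-t_{j-1}-s_1^\circ-\dots-s_j^\circ$. By (\ref{reg}), no such function predicts
$x$ on $\cE$ better than $x_{t_{j-1}}$ by more than $3\delta$ in mean square. Hence
$S(t_{j-1})\ge s_1^\circ+\dots+s_j^\circ$ up to a negligible error. Also
$S(\bar t)\approx\sum_js_j^\circ$, because $x_{\bar t}=x$. Finally, replace $S(t)$ by
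$\min\{\sum_js_j^\circ,\ \eta+\max_{t'\le t}S(t')\}$ for a suitable negligible $\eta>0$. This
changes $S$ negligibly and makes all the claimed relations exact.
\end{proof}

\noindent The $T+1$ moves in (\ref{cost}) can be replaced by a number of moves that does not
depend on $T$. This is where the lower curvature enters. We write $\lceil t\rceil_\delta$ for
$t$ rounded up to the grid.

\begin{lemma}\label{lem:coarse}
In the setting of Lemma \ref{lem:extract}, there are a grid time $t^*\ge t_0$ and
$K\le C\cL\sqrt{\bar m/\eps}$ pairs $(c_a,s_a)$, with $\sum_ac_a=t^*-t_0$ and
$\sum_as_a=S(t^*)$, such that
\begin{itemize}
\item[(a)] every point $(c,s)$ of the path from the origin with these successive edges
satisfies $s\le S(\lceil t_0+c\rceil_\delta)$;
\item[(b)] $\bar h+\frac{\lambda_0}2t_0+\tau(t_0)+\sum_a\Psi(c_a,s_a)\le V+C\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
In the coordinates $(c+s,s)$, a path is the graph of a function $F$ with slopes in $[0,1]$.
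Its cost, the sum of $\Psi$ over its edges, is $\frac12\int(\lambda_0+\psi(F'))$. Let $F^\circ$
correspond to the path in (\ref{cost}). The points $(t-t_0+S(t),S(t))$, for grid times
$t\ge t_0$, lie on or above its graph. Indeed, by Lemma \ref{lem:extract}, each is reached from
a point of that path by increasing $s$. The last point is the end of the path.

Let $F$ be the greatest convex function below these points and the origin. It lies above the
convex minorant of $F^\circ$ and has the same endpoints. Since $\psi$ is convex, the
inequalities of Karamata and Jensen show that $F$ costs no more than $F^\circ$.

Keep the first edge of $F$, and discard the later edges whose slope $\sigma$ has
$\lambda_0+\psi(\sigma)\ge0$. They form a final stretch of non-negative cost. What remains ends
at the point belonging to some grid time $t^*$. If only one edge remains, take $K=1$.
Otherwise, all the remaining slopes lie in the interval $\{\psi\le\bar m\}$.

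Let $K_0=\lceil\sqrt{\bar m/\eps}\,\rceil$. Put knots at the ends of this interval and wherever
$\psi$ is a multiple of $\bar m/K_0$. Also put knots where the right derivative of $\psi$ first
reaches $\eps(1+1/K_0)^i$, for $i=0,1,\dots$, until this number exceeds $1/\eps$. There are at
most $CK_0\cL$ knots. If the slopes of $\psi$ between two consecutive knots are within a factor
$1+1/K_0$ of each other, the chord exceeds $\psi$ by at most $\bar m/K_0^2\le\eps$. Otherwise
these slopes are at least $1/\eps$, and Lemma \ref{lem:psi}(a) shows that $\psi$ increases by at
most $C\eps$ there.

Replace each edge by two edges with the same sum, whose slopes are the adjacent knots in
increasing order. Then sort all the edges by slope, and merge those of equal slope. The cost
increases by at most $C\eps$, which proves (b). These operations only lower the graph.

Suppose that (a) fails at $(c,s)$, and let $t=\lceil t_0+c\rceil_\delta$. Then $t<t^*$. The point
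belonging to $t$ is on or above the graph, so the path contains some $(c',s')$ with
$s'\le S(t)<s$ and $c'\ge t-t_0\ge c$. By monotonicity, $c'=c=t-t_0$, and the path has slope $1$
between these two points. Slope $1$ can occur only on the last edge, where $c=t^*-t_0$. This is
a contradiction.
\end{proof}

\noindent We can now prove the compression principle.

\begin{proposition}\label{prop:compress}
Suppose that a procedure with $T$ products reaches $\phi\le V$ with probability at least $p$ on
some instance consistent with $\theta$. Then there is a procedure with at most
$C\cL^4\sqrt{\bar m}/\eps$ products that, on every instance consistent with $\theta$, reaches
$\phi\le V+C\eps$ with probability at least $1-p$.
\end{proposition}

\begin{proof}
Apply Lemmas \ref{lem:extract} and \ref{lem:coarse} to the first instance. Throughout, $\nu$,
$\tau$ and $\Psi$ belong to that instance. The objects $A$, $b$ and $w$ belong to the instance on
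which the new procedure runs.

\emph{Coefficients.} Apply Lemma \ref{lem:window} to each $(c_a,s_a)$, using mutually orthogonal
copies of $\mathcal H$, and call the resulting sums $X^a$. Order the steps $(a,j)$, $1\le j\le\ell$,
lexicographically. List all the pieces as $\mathbf Y_1,\dots,\mathbf Y_N$ in the order in which
they become ready, so that $N\le4K\ell$. Let $\mathbf Y_0$ be a further orthogonal vector with
\[
\|\mathbf Y_0\|^2=q:=t^*-\Big\|\sum_{i\ge1}\mathbf Y_i\Big\|^2 .
\]
By Lemma \ref{lem:window}(b), $q\ge t_0$.

Put $\kappa:=\eps^2/(K\ell)$. We modify these vectors twice. First, replace the functions $\omega$
by the polynomials of Lemma \ref{lem:window}(c), so accurately that the norms of the changes sum to
at most $\kappa^2/100$. This fixes the degree bound $d$. Second, add $\kappa\mathbf n_i$ to
$\mathbf Y_i$, where $\mathbf n_0,\dots,\mathbf n_N$ are new orthonormal vectors.

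The Gram--Schmidt process now gives orthonormal vectors
$\mathbf W_i=\sum_{i'\le i}\Gamma_{ii'}\mathbf Y_{i'}$, with $|\Gamma_{ii'}|\le1/\kappa$. Write
$\sum_i\mathbf Y_i=\sum_i\gamma_i\mathbf W_i$. Obtain $\gamma_i'$ by moving $\gamma_i$ away from zero
by $\kappa$.

To step $(a,j)$ we attach the point
\begin{equation}\label{cs}
(c,s)=\sum_{a'<a}(c_{a'},s_{a'})+(c_a,s_a)\sum_{j'\le j}\chi_{j'}^2
\end{equation}
of the path in Lemma \ref{lem:coarse}. Suppose that $\mathbf Y_1,\dots,\mathbf Y_i$ are the pieces
ready at this step. The distance from $\sum_{i'}\mathbf Y_{i'}$ to the span of
$\mathbf Y_0,\dots,\mathbf Y_i$ is at most $\|\sum_{i'>i}\mathbf Y_{i'}\|$. Hence Lemma
\ref{lem:window}(b) gives
\begin{equation}\label{ahead}
\sum_{i'\le i}(\gamma'_{i'})^2\ge\Big\|\sum_{i'}\mathbf Y_{i'}\Big\|^2
-\Big\|\sum_{i'>i}\mathbf Y_{i'}\Big\|^2\ge t_0+c+\frac{\kappa^2}2\ge t_0+c+\delta .
\end{equation}

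\emph{The procedure.} Let $\tilde f(y):=\frac12\ip y{Ay}+\ip by$. With $C/\sqrt\eps$ products, FISTA
started at $0$ finds $y'$ with $\|y'\|^2\le t_0$ and $\tilde f(y')\le\tau(t_0)+C\eps$. The equation
$\|y'+\alpha w\|^2=q$ has a root in $[0,3]$ and a root in $[-3,0]$. Take one with
$\alpha\ip{\nabla\tilde f(y')}w\le0$. Then $y:=y'+\alpha w$ satisfies
\begin{equation}\label{y}
\|y\|^2=q,\qquad\tilde f(y)\le\tau(t_0)+C\eps .
\end{equation}
We attach to each of the above vectors a \emph{counterpart} in $\R^n$, linearly. The unmodified
$\mathbf Y_0$ becomes $y$. Each $\mathbf n_i$ becomes an independent Gaussian vector. A vector
$\omega\otimes\eta$ in the $a$th copy of $\mathcal H$ becomes $\omega(A)\sum_j\eta_ju_{a,j}$. Here the
$u_{a,j}$ with $j\le0$ are independent Gaussian vectors, and those with $j\ge1$ are defined below. Let
$Y_i$ and $W_i$ be the counterparts of $\mathbf Y_i$ and $\mathbf W_i$.

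The procedure first handles $i=0$. It then goes through the steps $(a,j)$, handling every newly ready
piece before it forms $u_{a,j}$. It uses the following operations.
\begin{itemize}
\item[(i)] To handle $i$, compute $Y_i$ and $W_i$. Orthonormalize $W_i$ against the earlier $W_{i'}$
and the earlier $u_{a,j}$ with $j\ge1$. From the result, build a Gaussian vector $Z_i$ as in Lemma
\ref{lem:haar}. Extend a path $\tilde B$ by the increment $\gamma_i'Z_i$ over a time $(\gamma_i')^2$,
filling in a Brownian bridge.

\item[(ii)] At each newly covered grid time $t\le t^*$, draw the next increment of a path $B$, given
that of $\tilde B$. For this, use an optimal quadratic coupling of $N(0,\delta I/n)$ with the
conditional law, under $\PP(\cdot\,|\,\cE)$, of that increment given the past of $B$. Compute $x_t$ and
$D_t$ from $B$.

\item[(iii)] Maintain a path $\tilde D$ on $[0,S(t^*)]$ with $\tilde D(0)=0$. At the first grid time $t$
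at which $S$ takes a given positive value, set $\tilde D(S(t))=D_t$. Interpolate by independent Brownian
bridges.

\item[(iv)] At step $(a,j)$, with $s$ as in (\ref{cs}) and a fresh Gaussian vector $\zeta$, set
\[
u_{a,j}=\frac{\tilde D(s)-\tilde D(s-s_a\chi_j^2)+\kappa\zeta}{(s_a\chi_j^2+\kappa^2)^{1/2}} .
\]
\end{itemize}
By (\ref{ahead}) and Lemma \ref{lem:coarse}(a), $\tilde D(s)$ is known when (iv) needs it. The output is
$x:=x_{t^*}$. By Lemma \ref{lem:window}(c), the number of products is at most
$CK\cL^3/\sqrt\eps\le C\cL^4\sqrt{\bar m}/\eps$.

\emph{The law of the paths.} Orthonormalize the $W_i$ and the $u_{a,j}$, $j\ge1$, in order of appearance.
This gives a record as in Lemma \ref{lem:haar}, with $g$-steps for the former and $e$-steps for the latter.
To see this, note that $O^\top y$ is deterministic. For the Gaussian vectors used in the counterparts, we
take their images under $O^\top$ as the auxiliary randomness; these images are independent of $O$. Then
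$O^\top W_i$ is a function of the past. The noise of size $\kappa$ makes all the vectors linearly
independent almost surely.

The $Z_i$ are therefore exactly independent Gaussian vectors. So $\tilde B$ is a Brownian motion, and $B$
has the law that it has under $\PP(\cdot\,|\,\cE)$. Talagrand's inequality \cite{Tal} states that the squared
Wasserstein distance from a law to $N(0,\delta I/n)$ is at most $2\delta/n$ times the relative entropy. With
the chain rule for entropy and the Cauchy--Schwarz inequality, it gives
\[
\E\max_t\|B_t-\tilde B_t\|^2\le\frac2\delta\cdot\frac{2\delta}n\log\frac1{\PP(\cE)}\le\frac4{\sqrt n}.
\]
Thus $B\approx\tilde B$ on the grid, w.h.p. Moving a given time to the grid changes $\tilde B$ negligibly, and
the increments of $\tilde B$ after $t^*$ are independent of the $D_t$. By (\ref{scen}) and (\ref{conc}), w.h.p.,
\[
\ip{\tilde D(s)}{\tilde D(s')}\approx\min\{s,s'\},\qquad\ip{\tilde D(s)}{\tilde B_t}\approx0
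\]
at all the endpoints used in (i) and (iv). Since $|\gamma_i'|\ge\kappa$, the $Z_i$ and the $u_{a,j}$, $j\ge1$,
are together orthonormal up to negligible errors. By Lemma \ref{lem:haar}, the recorded vector of each
$g$-step is $\approx Z_i$. Hence orthonormalization changes each $u_{a,j}$ negligibly. By the same lemma, the
vectors $O^\top u_{a,j}$ differ negligibly from independent Gaussian vectors, which are also independent of the
auxiliary ones above.

\emph{The value of the output.} We apply (\ref{conc}) to these Gaussian vectors. The polynomials whose traces
occur have degree at most $2d+1$ and are bounded by $\Theta^C$ on $[0,3]$. Expanding them in the $P_i$ and using
consistency, we see that their normalized traces are $\approx$ their $\nu$-means. So, w.h.p.\ and up to
negligible errors, the following hold for the vectors that we use. Taking counterparts preserves inner products.
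On the copies of $\mathcal H$, it takes the bilinear form with weight $\mu$ to that of $A$. The counterparts of
vectors in these copies are orthogonal to $y$, $Ay$ and $b$.

The polynomials in the pieces have mean zero, so each $\mathbf W_i$ is orthogonal to every $1\otimes\eta$.
Therefore orthonormalization also changes $W_i$ negligibly, and $W_i\approx Z_i$.

Now $\sum_i(\gamma_i')^2\le t^*+C\eps^2$, and $\kappa K\ell=\eps^2$. With errors of norm at most $C\eps$, we thus
have $B_{t^*}=\sum_i\gamma_iW_i=\sum_iY_i$ and $D_{t^*}=\sum_{a,j}\sqrt{s_a}\chi_ju_{a,j}$. So
$x=B_{t^*}+D_{t^*}$ is within $C\eps$ of $y$ plus the counterparts of the polynomial versions of the $X^a$.
Also $\|x\|^2\approx t^*+S(t^*)=t_0+\sum_a(c_a+s_a)$. By (\ref{y}) and Lemma \ref{lem:window}(a),
\[
f(x)\le\frac{\lambda_0}2\|x\|^2+\tilde f(y)+\frac12\sum_{a,j}\int\mu(X^a_j)^2d\nu+C\eps
\le\frac{\lambda_0}2t_0+\tau(t_0)+\sum_a\Psi(c_a,s_a)+C\eps .
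\]
Since $h(x)\le\bar h$, Lemma \ref{lem:coarse}(b) completes the proof.
\end{proof}

\noindent We state the main result in the original scaling.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\hat\rho\le MR/4$, $0<p<1/3$, $T\ge1$ and
$n\ge(TMR/(p\hat\rho))^C$. For every $h$, $Q_0$ and $b_0$ as in Problem (\ref{P}), with probability at least
$1-3p$ over the rotation and its own randomness, ROT-FISTA outputs an $\hat\rho$-approximate solution
$(\hat u,\hat v)$ after at most
\[
C\sqrt{\frac{MR}{\hat\rho}}\,\log n
+C\left(\sqrt{\frac{MR}{\hat\rho}}+\frac{\sqrt{M\underline m}\,R}{\hat\rho}\right)\log^4\frac{MR}{\hat\rho}
\]
gradient evaluations, and $\phi(\hat u)\le V_{T,p}+C\hat\rho R$. Here the algorithm is run with $T$ increased,
if necessary, to a constant multiple of $(MR/\hat\rho)^2$. In particular, if $f$ is convex, the number of gradient
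evaluations is $\tilde{\mathcal O}(\sqrt{MR/\hat\rho})$.
\end{theorem}

\begin{proof}
Let $M=R=1$. Increasing $T$ can only decrease $V_{T,p}$, and it affects the condition on $n$ only through $C$.

For a positive definite matrix, $k$ Lanczos steps from a random vector miss the largest eigenvalue by a relative
error above $\eta$ with probability at most $1.648\sqrt n\,e^{-\sqrt\eta(2k-1)}$ \cite{KW}. Applied to $2I-Q$, this
gives $\ip w{Qw}\le\lambda_{\min}(Q)+\eps$ w.h.p. Then
$(\lambda_0,Q_0-\lambda_0I,b_0,O^\top w)$ is an instance, and $\bar m\le\underline m+2\eps\le3/2$.

The estimates $\ip\zeta{P_i(A)\zeta}$ have variance at most $2/n$. The iterates of FISTA on a ball, started at $0$,
stay in the Krylov space of step 2, so $|\tau-\hat\tau|\le2\eps$. Hence the instance is consistent with $\theta$
with probability at least $1-p$. We condition on the images under $O^\top$ of the two Gaussian vectors in steps 1
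and 2. This fixes the instance and $\theta$, and leaves $O$ uniform. By Proposition \ref{prop:compress}, with
probability at least $1-p$,
\begin{equation}\label{start}
\phi(u_0)\le V_\theta+C_2\eps
\end{equation}
for an absolute constant $C_2$.

The smooth part of $\phi_k$ is $\bar m$-strongly convex and has a $4$-Lipschitz gradient. By \cite{BT}, each run of
$C/\sqrt{\bar m}$ FISTA iterations halves the distance to the minimizer. So each $k$ costs $C\cL/\sqrt{\bar m}$
evaluations. Steps 3 and 4 together use at most $C\cL^4\sqrt{\bar m}/\eps\le T$ evaluations, which gives the stated
count.

The last proximal gradient step decreases $\phi_k$ by at least $2\|y_k-u_k\|^2$, so $\|y_k-u_k\|\le\eps/16$. Thus the
first term of $v_k$ has norm at most $\eps/2$. We also have
\[
\phi(u_k)+\bar m\|u_k-u_{k-1}\|^2\le\phi(u_{k-1})+\eps^2/128 .
\]
If $\|v_k\|>\eps$, then $\|u_k-u_{k-1}\|>\eps/(4\bar m)$, and so $\phi(u_k)\le\phi(u_{k-1})-\eps^2/(32\bar m)$. Suppose
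that (\ref{start}) holds and that there is no termination within $\lceil32(C_2+1)\bar m/\eps\rceil$ iterations. Then the
last iterate has $\phi\le V_\theta-\eps$. But steps 3 and 4 form a procedure with at most $T$ products on a consistent
instance. By the definition of $V_\theta$, this has probability less than $p$.

The algorithm therefore terminates, with (\ref{start}) valid, with probability at least $1-3p$. Its output satisfies
$\phi(\hat u)\le\phi(u_0)+\eps^2/128$. Finally, $V_\theta\le V_{T,p}$, because an algorithm with $T$ gradient evaluations
is a procedure that ignores $w$.
\end{proof}

\section{Conclusion}

For a randomly rotated quadratic function in high dimension, and any known convex function with bounded domain, the order
$1/\hat\rho^2$ in (\ref{old}) can be replaced by $1/\hat\rho$, up to logarithms. One algorithm achieves this for all
spectra and recovers the convex rate when $\underline m\le\hat\rho/R$. We do not know whether the nonconvex term in
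(\ref{new}) is optimal, or whether step 3 can be implemented efficiently for simple sets such as a box or a simplex. Our
result narrows the gap between the convex and nonconvex bounds on random problems. It does not explain why the convex
instances in \cite{Sim} were the slower ones.

\begin{thebibliography}{99}\small
\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems,
\emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{BD} F. Benning and L. D\"oring, Gradient span algorithms make predictable progress in high dimension,
\emph{J. Mach. Learn. Res.} 27 (2026).
\bibitem{CD} Y. Carmon and J. C. Duchi, Analysis of Krylov subspace solutions of regularized nonconvex quadratic
problems, \emph{NeurIPS} (2018).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I,
\emph{Math. Program.} 184 (2020).
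\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke, Optimization of mean-field spin glasses,
\emph{Ann. Probab.} 49 (2021).
\bibitem{GL} S. Ghadimi and G. Lan, Accelerated gradient methods for nonconvex nonlinear and stochastic programming,
\emph{Math. Program.} 156 (2016).
\bibitem{HS} B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, arXiv:2110.07847.
\bibitem{KMM} W. Kong, J. G. Melo and R. D. C. Monteiro, Complexity of a quadratic penalty accelerated inexact proximal
point method for solving linearly constrained nonconvex composite programs, \emph{SIAM J. Optim.} 29 (2019).
\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms
with a random start, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992).
\bibitem{LOZ} G. Lan, Y. Ouyang and Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and
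nonconvex optimization, arXiv preprint (2023).
\bibitem{LM} J. Liang and R. D. C. Monteiro, A doubly accelerated inexact proximal point method for nonconvex composite
optimization problems, arXiv preprint (2018).
\bibitem{LMS} J. Liang, R. D. C. Monteiro and C.-K. Sim, A FISTA-type accelerated gradient algorithm for solving smooth
nonconvex composite optimization problems, \emph{Comput. Optim. Appl.} 79 (2021).
\bibitem{MP} J. Ma and L. Ping, Orthogonal AMP, \emph{IEEE Access} 5 (2017).
\bibitem{Mon} A. Montanari, Optimization of the Sherrington--Kirkpatrick Hamiltonian, \emph{FOCS} (2019).
\bibitem{PS} F. Pedregosa and D. Scieur, Acceleration through spectral density estimation, \emph{ICML} (2020).
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies,
\emph{SODA} (2012).
\bibitem{RSF} S. Rangan, P. Schniter and A. K. Fletcher, Vector approximate message passing,
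\emph{IEEE Trans. Inform. Theory} 65 (2019).
\bibitem{Sim} C.-K. Sim, A FISTA-type first order algorithm on composite optimization problems that is adaptable to the
convex situation, arXiv preprint (2020).
\bibitem{Subag} E. Subag, Following the ground states of full-RSB spherical spin glasses,
\emph{Comm. Pure Appl. Math.} 74 (2021).
\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product measures,
\emph{Geom. Funct. Anal.} 6 (1996).
\end{thebibliography}

\appendix
\section{Appendix}

\noindent {\bf Proof of Lemma \ref{lem:haar}}: By induction and the invariance of Haar measure, the law of $O$ given the
past is uniform among the orthogonal matrices with $Og_j=e_j$ for $j<i$. The other vector of the pair is therefore uniform
on the unit sphere orthogonal to its predecessors. Multiply it by the norm of an independent Gaussian vector projected onto
that orthogonal complement. Then add the projection of another independent Gaussian vector onto the span of the
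predecessors. The result is a Gaussian vector independent of the past, at mean square distance at most $Ci/n$ from the
given vector. \qed

\vspace{10pt}

\noindent {\bf Proof of Lemma \ref{lem:psi}}: (a) Scaling shows that $\psi$ is non-decreasing with $\psi(0)=0$, and
$\|\varphi\|^2\ge\sigma$ gives $\psi(\sigma)\ge\eps\sigma$. Let $\varphi$ and $\varphi'$ be optimal for $\sigma$ and $\sigma'$, and
let $\alpha\in[0,1]$. By Minkowski's inequality, $(\alpha\varphi^2+(1-\alpha)\varphi'^2)^{1/2}$ has squared mean at least
$\alpha\sigma+(1-\alpha)\sigma'$. This proves convexity. The largest increment of $\psi$ over an interval of length $\eta$ is then
$\psi(1)-\psi(1-\eta)$. It is at most $C\sqrt\eta$, since every function feasible for $1-\eta$ has $\|\varphi-1\|^2\le2\eta$.

(c) Let $\Pi$ be the projection onto the mean-zero functions, and let $J\succeq0$ be the compression of multiplication by $\mu$
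to that subspace. Since $(\mu+z)\varphi_z$ is constant, $\varphi_z-1=-(J+z)^{-1}\Pi\mu$. Both claims follow by using an eigenbasis
of $J$ with suitable signs.

(b) For $\sigma=1$, only $\varphi_\infty$ is feasible. For $\sigma<1$, take $z=\eps$ if $\sigma\|\varphi_\eps\|^2\le1$. Otherwise, take
$z$ with $\sigma\|\varphi_z\|^2=1$, which exists by (c). Write
\[
\int(\mu+\eps)\varphi^2d\nu=\int(\mu+z)\varphi^2d\nu-(z-\eps)\|\varphi\|^2 .
\]
The function $\sqrt\sigma\varphi_z$ minimizes each of the two terms over the feasible set; for the first, this is the
Cauchy--Schwarz inequality. \qed

\vspace{10pt}

\noindent {\bf Proof of Lemma \ref{lem:window}}: Let $q=c+s$, and take $z$ from Lemma \ref{lem:psi}(b) with $\sigma=s/q$. Then
$s\|\varphi_z\|^2\le q$. If $z=\infty$, no pieces are needed. Otherwise, let $\bar r\ge0$ be the least integer with
$4^{-\bar r}\le z$, so that $2^{\bar r}\le\ell$. Put $z_{-1}=\infty$ and, for $0\le r\le\bar r$,
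\[
z_r=\max\{z,4^{-r}\},\qquad\omega_r=\varphi_{z_r}-\varphi_{z_{r-1}},\qquad\chi^r_j=\chi_{j+2^r}.
\]
Then $\sum_r\omega_r=\varphi_z-1$. By Lemma \ref{lem:psi}(c), $\ip{\omega_r}{\omega_{r'}}\ge0$, and both $\|\omega_r\|$ and
$\|\varphi_{z_r}\|$ are at most $\|\varphi_z\|$. The pieces are the vectors $\omega_r\otimes\eta$, where $\eta$ is a nonzero
restriction of $\sqrt s\,\chi^r$ to a block of indices $(i2^r,(i+1)2^r]$ with $i\ge-1$. There are at most $2\ell/2^r$ of them for
each $r$.

(b) A piece that is not ready at step $j$ involves only indices above $j-2^r$, and hence only values $\chi_{j'}$ with $j'>j$. Since
$\ip{\omega_r}{\omega_{r'}}\ge0$, the squared norm of the sum of these pieces is at most
\[
s\sum_{r,r'}\ip{\omega_r}{\omega_{r'}}\sum_{j'>j}\chi_{j'}^2=s(\|\varphi_z\|^2-1)\sum_{j'>j}\chi_{j'}^2\le c\sum_{j'>j}\chi_{j'}^2 .
\]
The same calculation bounds the sum of all the pieces. No piece involves only values $\chi_{j'}$ with $j'>\ell$.

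(c) We have $0<\varphi_{z_r}\le1+3/\eps$ on $[0,3]$. Since $z_r\ge4^{-r}$, Chebyshev approximation of $1/(\mu+z_r)$ and
$1/(\mu+z_{r-1})$ gives the required accuracy for $\omega_r$ with degree $\mathcal O(2^r\cL)$. Subtracting the mean at most doubles the
error. The degrees sum to $\mathcal O((\bar r+1)\ell\cL)$.

(a) For $Y\in\mathcal H$, write $\|Y\|_z^2=\sum_j\int(\mu+z)Y_j^2d\nu$. We have $X=\sqrt s(\varphi_z\otimes\chi+\Delta)$, where
$\Delta=\sum_r\omega_r\otimes(\chi^r-\chi)$. Shifting $\chi$ by one place moves it by at most $\pi/\ell$. For $r\ge1$, the function
$\omega_r$ has mean zero and each $(\mu+z')\varphi_{z'}$ is constant. Therefore
\[
\int(\mu+z)\omega_r^2d\nu\le\int(\mu+z_{r-1})\omega_r^2d\nu=(z_{r-1}-z_r)\ip{\omega_r}{\varphi_{z_r}}\le4^{1-r}\|\varphi_z\|^2 .
\]
For $r=0$, the left side is at most $9(3+z_0)/z_0^2\le36$. Hence
$\|\Delta\|_z\le C(\bar r+1)\|\varphi_z\|/\ell\le C\sqrt\eps\,\|\varphi_z\|$. The coordinates of $\Delta$ have mean zero, so the cross
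term vanishes and
\[
\|X\|_z^2\le s\int(\mu+z)\varphi_z^2d\nu+Cq\eps .
\]
Next, $\|\chi^r-\chi^{r'}\|\le\pi(2^{\bar r}-1)/\ell$ and $z(2^{\bar r}-1)^2\le4$. Thus
\[
\|X\|^2=s+s\sum_{r,r'}\ip{\omega_r}{\omega_{r'}}\ip{\chi^r}{\chi^{r'}}\ge s\|\varphi_z\|^2-\frac{Cq}{z\ell^2}.
\]
Subtracting $z-\eps$ times this inequality from the previous one gives
\[
\|X\|_\eps^2\le s\int(\mu+\eps)\varphi_z^2d\nu+Cq\eps=q\psi(\sigma)+Cq\eps,
\]
which proves (a). \qed

\end{document}
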